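# A SHARP LOWER BOUND FOR THE ERROR OF MONOTONE REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

Wright found the limiting distribution of Brunk's monotone regression estimator at a point $x_0$ where the regression function grows like $A|x-x_0|^\alpha$. We show that this distribution is also a lower bound. With i.i.d. normal errors and equal weights, and for every sample size, the absolute error at $x_0$ is stochastically at least as large as it is for any antisymmetric sequence of means that is flatter on both sides. Hence, under Wright's design condition, growth of at least $A|x-x_0|^\alpha$ makes the normed absolute error asymptotically no smaller than that in his theorem. The reverse finite-sample comparison holds for antisymmetric means and fails in general. We also determine what can be gained by weighting. For normal errors, under Wright's growth and design conditions, no nonrandom weights improve his rate, and the smallest normed mean absolute error they can achieve is asymptotically $\min(\alpha,1)$, up to absolute constants.

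*AMS subject classifications.* Primary 62E15, 62E20; secondary 62G05, 60E15.

*Key words and phrases.* Isotone regression, stochastic ordering, lower bounds, total positivity, weights.

## 1. Introduction.

Limit theory suggests that Brunk's estimator of a nondecreasing regression function is more accurate where the function is flatter. With $r$ observations, the error has order $r^{-1/3}$ at a point of positive slope (Brunk (1970)) and order $r^{-1/2}$ for a constant function (Parsons (1978)). Wright (1981) obtained the order $r^{-\alpha/(2\alpha+1)}$ and the limiting distribution when the function grows like a power $\alpha$; see also Leurgans (1982). His limit is the same for all the weight functions he allows.

Anevski and Hössjer (2006), Cator (2011) and Mallick, Sarkar and Kuchibhotla (2023) have found limits in more general situations, and Han and Kato (2022) have bounded the error of approximation. Cator also found the rate at any continuity point and proved it optimal, up to constants, in a two-point minimax sense. These results do not order the error distributions belonging to two functions of different shapes. The closest comparison we know is that of Kelly (1989), which strengthens Lee (1981). For normal errors it says that the absolute error is stochastically smaller than that of a single observation, that is, smaller than it would be for an infinitely steep function.

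This note asks how far the error in Wright's theorem can be reduced by changing either the regression function or the weights. Steepening the function on the right raises the estimate, while steepening it on the left lowers it, so neither tail of the error is monotone in the steepness. Theorem 1 shows that, for normal errors and equal weights, the sum of the two tails never falls below its value at a flatter antisymmetric sequence of means. Theorem 2 uses this to replace Wright's growth condition by an inequality without losing any constant. Theorem 3 treats arbitrary nonrandom weights, again for normal errors. They cannot improve the rate. They can improve the constant, even when the variances are equal, and the largest possible gain has exact order $1/\alpha$ as $\alpha\to0$.

## 2. A lower bound for the distribution of the error.

Let $x_{r1}<\cdots<x_{rr}$ be nonrandom points of $[0,1]$, with at least one on each side of $x_0$. Let $Y_{rk}=\theta(x_{rk})+\sigma\varepsilon_k$, where $\sigma>0$ and the $\varepsilon_k$ are i.i.d. with mean zero and variance one. For positive weights $w_{rk}$, the estimator is

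$$
\hat\theta_r^{\,w}(x_0)=\max_{x_{rs}\le x_0}\ \min_{x_{rt}\ge x_0}\ \frac{\sum_{k=s}^t w_{rk}Y_{rk}}{\sum_{k=s}^t w_{rk}} . \tag{1}
$$

We omit $w$ when the weights are equal. In the proofs we take $\theta(x_0)=0$ and $\sigma=1$, and write $\hat\theta$ for (1).

Number the observation points outward from $x_0$, as $x_1,x_2,\dots$ on the right and $x_{-1},x_{-2},\dots$ on the left. Number the observations and weights in the same way, using the index $0$ if $x_0$ is itself an observation point. Put

$$
\psi_i^+=\theta(x_i)-\theta(x_0),\qquad \psi_i^-=\theta(x_0)-\theta(x_{-i}),
$$

with the value $\infty$ when the point does not exist. Define

$$
M_+(b)=\max_t\sum_{i=1}^t w_i(b-Y_i),\qquad M_-(b)=\max_s\sum_{i=1}^s w_{-i}(Y_{-i}-b).
$$

Here $s,t\ge0$ if there is an observation $Y_0$, and $s,t\ge1$ otherwise. The familiar switching relation follows directly from (1):

$$
\hat\theta>b\quad\text{if and only if}\quad M_-(b)+w_0(Y_0-b)>M_+(b). \tag{2}
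$$

The middle term is absent when there is no $Y_0$.

Let $n$ be at least the number of observations on either side, and let $\omega_1,\dots,\omega_n$ be real numbers. Let $T_\omega$ be the equally weighted estimate computed from independent normal observations of variance $\sigma^2$, with means $\omega_1,\dots,\omega_n$ on the right and $-\omega_1,\dots,-\omega_n$ on the left. Include a central observation of mean zero if $x_0$ is an observation point.

**THEOREM 1.** *Suppose that the errors are normal and that $\psi_i^+\ge\omega_i$ and $\psi_i^-\ge\omega_i$ for $i\le n$. Then, for every $a>0$,*

$$
P\{|\hat\theta_r(x_0)-\theta(x_0)|>a\}\ \ge\ P\{|T_\omega|>a\}.
$$

No symmetry of $\theta$ is assumed. Two special cases are worth noting. First, $|T_\omega|$ is stochastically nondecreasing in each $\omega_i$, which gives the reverse comparison for antisymmetric means. Second, if the two sides have equally many observations, then the constant function has the stochastically smallest absolute error among all nondecreasing functions.

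PROOF. We may assume that there are $n$ observations on each side, by adding observations with means $\pm K$ at the two ends and letting $K\to\infty$.

Fix positive $v_1,\dots,v_n$. Let $X_i$ be independent normal variables with mean $v_i(b-\psi_i)$ and variance $v_i$, and let $S_t=X_1+\cdots+X_t$, with $S_0=0$. Let $G_{\psi,b}$ be the distribution function of $M=\max_{1\le t\le n}S_t$. It is smooth and has a positive density. Set

$$
R_\psi(p)=G_{\psi,a}\big(G_{\psi,-a}^{-1}(p)\big),\qquad 0<p<1.
$$

The following lemma says that $M$ becomes less informative about $b$ as $\psi$ increases, in the sense of Lehmann (1988).

**LEMMA 1.** *The function $R_\psi$ is convex. If $\psi_i\ge\omega_i$ for all $i$, then $R_\psi\ge R_\omega$.*

PROOF. We begin with a fact about walks that have independent normal steps and are required to be positive at specified times. The transition density $q(x,y)$ of such a walk, over one or more steps, is totally positive of order two. This is true of a normal kernel, and it is preserved by restriction and composition (Karlin (1968)). Hence, for any finite measure $\nu$ on $(0,\infty)$, the ratio $\int q(x,y)\,\nu(dx)/q(0,y)$ is nondecreasing in $y$. Thus, of two such walks with the same remaining steps and requirements, one that is now positive ends higher, in the likelihood ratio order, than one that is now at zero.

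Let $\tau$ be the index at which $M$ is attained. We split the walk at $\tau$, as Groeneboom (1989) does for Brownian motion. Given $\tau=t$, the backward walk $S_t-S_j$, $j=t,\dots,0$, and the forward walk $S_t-S_j$, $j=t,\dots,n$, are independent. The first is conditioned to be positive for $1\le j<t$ and ends at $M$. The second is conditioned to be positive for $j>t$ and ends at $M-S_n$. Comparing the values $t$ and $t+1$ by the fact above gives two conclusions.

(i) The law of $M$ given $\tau=t$ increases with $t$ in the likelihood ratio order. Consequently the law of $\tau$ given $M=y$ is stochastically nondecreasing in $y$.

(ii) The law of $M-S_n$ given $\tau=t$ is stochastically nonincreasing in $t$. (For $t=n$ this variable is zero.)

Let $g_b(t,y)$ be the joint density of $(\tau,M)$, and let $g_b(y)$ be the density of $M$. The likelihood ratio of $(X_1,\dots,X_n)$ for $b=a$ against $b=-a$ is $\kappa e^{2aS_n}$, with $\kappa$ constant. Therefore

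$$
\frac{g_a(t,y)}{g_{-a}(t,y)}=\kappa e^{2ay}\rho(t),\qquad \rho(t)=E_{-a}\big[e^{-2a(M-S_n)}\mid\tau=t\big]. \tag{3}
$$

By (ii), $\rho$ is nondecreasing. By (i), the ratio

$$
g_a(y)/g_{-a}(y)=\kappa e^{2ay}E_{-a}[\rho(\tau)\mid M=y]
$$

is then increasing in $y$. This ratio equals $R_\psi'(G_{\psi,-a}(y))$, so $R_\psi$ is convex.

Now put $\psi^u=\omega+u(\psi-\omega)$ for $0\le u\le1$, and $D_t=\sum_{i\le t}v_i(\psi_i-\omega_i)$. Passing from $\omega$ to $\psi^u$ subtracts $uD_t$ from $S_t$. With densities and expectations computed at $\psi^u$, it follows that

$$
\frac{\partial}{\partial u}G_{\psi^u,b}(y)=\sum_tD_t\,g_b(t,y)=g_b(y)\,E_b[D_\tau\mid M=y].
$$

Define $y=y(u)$ by $G_{\psi^u,-a}(y)=p$. Then $y'(u)=-E_{-a}[D_\tau\mid M=y]$, and

$$
\frac{d}{du}R_{\psi^u}(p)=g_a(y)\big\{E_a[D_\tau\mid M=y]-E_{-a}[D_\tau\mid M=y]\big\}.
$$

By (3), the conditional law of $\tau$ is stochastically larger under $a$ than under $-a$. Since $D_t$ is nondecreasing, the derivative is nonnegative, and the lemma is proved.

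To apply the lemma when there is no $Y_0$, take $v_i=1$. When there is one, represent $Y_0-b$ as $X^--X^+$, where the $X^\pm$ are independent normal variables with means $\pm b/2$ and variance $1/2$. Regard these as additional first steps of the two walks in (2). This prefixes a zero to $\psi^\pm$ and $\omega$, and prefixes $1/2$ to $v$.

In either case (2) compares two independent maxima, with distribution functions $G_{\psi^-,-b}$ and $G_{\psi^+,b}$. Write $p=G_{\psi^-,-a}$ and $q=G_{\psi^+,-a}$. Taking $b=a$ and $b=-a$, and using Lemma 1, gives

$$
P\{|\hat\theta|>a\}=\int R_{\psi^+}(q)\,dp+\int R_{\psi^-}(p)\,dq\ \ge\ \int R_\omega(q)\,dp+\int R_\omega(p)\,dq. \tag{4}
$$

The function $R_\omega$ is convex and increasing, with $R_\omega(0+)=0$. It is therefore a nonnegative mixture of the functions $(\,\cdot-h)^+$, $0\le h<1$. For each $h$,

$$
\int(q-h)^+dp+\int(p-h)^+dq\ \ge\ \int d\{(p-h)^+(q-h)^+\}=(1-h)^2=2\int_0^1(u-h)^+du.
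$$

So the right side of (4) is at least $2\int_0^1R_\omega(u)\,du$. By the equality in (4), this is $P\{|T_\omega|>a\}$. ∎

We turn to large samples. Fix $\alpha>0$ and $A>0$, and let $F_r$ be the empirical distribution function of the observation points. Wright's design condition is

$$
\sup_x|F_r(x)-F(x)|=o(r^{-1/(2\alpha+1)}), \tag{5}
$$

for a distribution function $F$ that is continuously differentiable near $x_0$ with $F'(x_0)>0$. Put

$$
Q(x)=\frac{|\theta(x)-\theta(x_0)|}{|x-x_0|^\alpha},\qquad c_r=\left\{\frac{(\alpha+1)(F'(x_0)r)^\alpha}{\sigma^{2\alpha}A}\right\}^{1/(2\alpha+1)} .
$$

Let $W$ be a standard two-sided Wiener process, and let $Z_\alpha$ be the slope at zero of the greatest convex minorant of $W(t)+|t|^{\alpha+1}$. Wright showed that $c_r(\hat\theta_r(x_0)-\theta(x_0))$ converges in law to $Z_\alpha$ when $Q(x)\to A$. All limits of $Q$ are taken as $x\to x_0$.

**THEOREM 2.** *Suppose that $\theta$ is nondecreasing, that (5) holds, and that $Q$ is bounded away from zero and infinity near $x_0$. The errors need not be normal. For $z>0$, let $\pi_r(z)=P\{c_r|\hat\theta_r(x_0)-\theta(x_0)|>z\}$.*

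(a) *If $\liminf Q\ge A$, then $\liminf_r\pi_r(z)\ge P\{|Z_\alpha|>z\}$. For normal errors this holds even if $Q$ is unbounded.*

(b) *If $\limsup Q\le A$ and $\theta(x_0+u)+\theta(x_0-u)-2\theta(x_0)=o(u^\alpha)$ as $u\downarrow0$, then $\limsup_r\pi_r(z)\le P\{|Z_\alpha|>z\}$.*

By Wright's theorem, both bounds are attained for every $z$.

PROOF. Call $\Psi$ a *drift* if it is finite, nonnegative and convex on $[0,\infty)$, with $\Psi(0)=0$ and $\Psi(t)/t\to\infty$. Let $Z(\Psi^-,\Psi^+)$ be defined like $Z_\alpha$, with $|t|^{\alpha+1}$ replaced by $\Psi^\pm(|t|)$ for $\pm t\ge0$. The next lemma is of a standard kind (compare Mallick, Sarkar and Kuchibhotla (2023)).

**LEMMA 2.** *Let the weights be equal, and let the $\psi_i^\pm$ depend on $r$ and be nonnegative and nondecreasing in $i$. Suppose that $m\to\infty$ and that $m^{-1/2}\sum_{i\le mt}\psi_i^\pm\to\Psi^\pm(t)$ for every $t$, where $\Psi^\pm$ are drifts. Then $m^{1/2}\hat\theta$ converges in law to $Z(\Psi^-,\Psi^+)$, which has a continuous distribution.*

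PROOF. Take $b=zm^{-1/2}$ in (2), and let $B$ be so large that $\Psi^\pm(B)>(|z|+2)B$. By monotonicity, for large $r$ we have $\sum_{i\le k}\psi_i^\pm\ge(|z|+1)km^{-1/2}$ for all $k\ge mB$. The Hájek–Rényi inequality shows that, except with probability $O(1/B)$, all partial sums in $M_\pm(b)$ with at least $mB$ terms are negative. Donsker's theorem applies to the remaining sums. Hence the variables $m^{-1/2}M_\pm(b)$ converge to independent variables $M_\pm^*$, distributed as

$$
\sup_{t\ge0}\{W(t)\pm zt-\Psi^\pm(t)\}.
$$

These suprema are almost surely positive, because $\Psi^\pm(t)=O(t)$ at zero. The suprema over $t\ge\delta>0$ have densities, so the $M_\pm^*$ have no atoms. Finally, $Z(\Psi^-,\Psi^+)$ exceeds $z$ if $M_-^*>M_+^*$, and is less than $z$ if $M_-^*<M_+^*$. This proves the lemma.

Let $\Psi^\pm$ and $\Omega$ be drifts such that $\Psi^\pm-\Omega$ are nondecreasing. Apply Theorem 1 and Lemma 2 to normal observations with

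$$
\psi_i^\pm=m^{1/2}\{\Psi^\pm(i/m)-\Psi^\pm((i-1)/m)\},\qquad i\le m^2,
$$

and with $\omega_i$ obtained from $\Omega$ in the same way. This gives

$$
P\{|Z(\Psi^-,\Psi^+)|>z\}\ge P\{|Z(\Omega,\Omega)|>z\}. \tag{6}
$$

From now on let $m=c_r^2$. Then $m/r$ has order $r^{-1/(2\alpha+1)}$, and $A\{m/(rF'(x_0))\}^\alpha=(\alpha+1)m^{-1/2}$. For each fixed $B$, (5) gives $|x_{\pm i}-x_0|=(i+o(m))/(rF'(x_0))$ uniformly for $i\le Bm$. Hence, in the same range,

$$
m^{1/2}\psi_i^\pm=(\alpha+1)A^{-1}Q(x_{\pm i})\{(i/m)^\alpha+o(1)\}. \tag{7}
$$

By Helly's theorem, every subsequence has a further subsequence along which the monotone functions $m^{1/2}\psi^\pm_{\lceil mt\rceil}$ converge almost everywhere. Along it the hypotheses of Lemma 2 hold for some drifts $\Psi^\pm$.

In case (a), the functions $\Psi^\pm(t)-t^{\alpha+1}$ are nondecreasing. In case (b), the two Helly limits agree at their continuity points, so $\Psi^+=\Psi^-$, and $t^{\alpha+1}-\Psi^+(t)$ is nondecreasing. Both conclusions follow from (6).

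If the errors are normal and $Q$ is unbounded, use Theorem 1 directly with

$$
\omega_i=\min\{\psi_i^-,\ \psi_i^+,\ (\alpha+1)m^{-1/2}(i/m)^\alpha\},\qquad i\le r.
$$

By (7) and Lemma 2, $m^{1/2}T_\omega$ converges in law to $Z_\alpha$. ∎

## 3. Arbitrary weights.

We now allow the weights to depend on $r$ and to vary as rapidly as we please near $x_0$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

**THEOREM 3.** *Suppose that the errors are normal, that $\theta$ is nondecreasing, and that (5) holds.*

(a) *If $\liminf Q\ge A$, then for every array of positive nonrandom weights and every $z>0$,*

$$
\limsup_r P\{c_r|\hat\theta_r^{\,w}(x_0)-\theta(x_0)|\le z\}\le \frac{Cz}{\min(\alpha,1)}.
$$

(b) *There is an array of positive weights, depending only on $\alpha$, $\sigma c_r$ and the observation points, such that whenever $Q\to A$,*

$$
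\limsup_r c_r\,E|\hat\theta_r^{\,w}(x_0)-\theta(x_0)|\le C\min(\alpha,1).
$$

Part (a) implies that the normed mean absolute error is asymptotically at least $c\min(\alpha,1)$, so the two parts match.

PROOF. For (a) we must bound the influence of distant observations, whatever their weights.

**LEMMA 3.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent standard normal variables, let $w_i>0$ and $y\ge0$, and put*

$$
\Pi(b)=P\Big\{\sum_{i\le t}w_i(\varepsilon_i-\mu_i+b)\le y\ \text{ for all }t\le n\Big\}.
$$

*Suppose that $0=n_0\le n_1\le\cdots\le n_K=n$ and that, for each $k<K$, $\mu_i\ge\gamma_k>0$ for all $i>n_k$. Then*

$$
|\Pi'(0)|\le C\sum_{k<K}\gamma_k^{-1}\log(2+n_{k+1}\gamma_k^2).
$$

PROOF. Put $U_t=\sum_{i\le t}w_i$ and $V_t=\sum_{i\le t}w_i^2$, and define

$$
\lambda_t=\frac{U_t}{V_t^{1/2}},\qquad \zeta_t=\frac{\sum_{i\le t}w_i\varepsilon_i}{V_t^{1/2}},\qquad d_t=\frac{y+\sum_{i\le t}w_i\mu_i}{V_t^{1/2}}.
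$$

Then $|\Pi'(0)|=\sum_t\lambda_t\phi_t$, where $\phi_t$ is the Gaussian surface measure of the $t$th facet of the polyhedron $\{\zeta_t\le d_t\text{ for all }t\}$.

Following Nazarov (2003), attach to each facet the region swept out by its outward normal rays. These regions are disjoint, and $\zeta_t>d_t$ on the $t$th one. Its probability is

$$
\phi_t\int_0^\infty e^{-d_tu-u^2/2}\,du\ \ge\ \frac{\phi_t}{1+d_t}.
$$

Hence

$$
|\Pi'(0)|\le E\max_t\ \lambda_t(1+\zeta_t)\,1\{\zeta_t>d_t\}. \tag{8}
$$

Assign $t$ to class $k$ if $k$ is the least index with $U_{\min(t,n_{k+1})}\ge U_t/2$. Fix $k$, and write $\gamma=\gamma_k$ and $N=n_{k+1}$. For $t$ in this class, at least half of $U_t$ comes from indices above $n_k$. Thus $d_t\ge\gamma\lambda_t/2$, and so $\lambda_t\le2\zeta_t/\gamma$ whenever $\zeta_t>d_t$.

For integers $j$, let $I_j=\{t:4^j\le V_t<4^{j+1}\}$, and let $e_j$ be the number of elements of $I_j$ not exceeding $N$. For $t\in I_j$ of class $k$, the Cauchy–Schwarz inequality on each $I_l$ gives

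$$
\lambda_t\le\Lambda_j:=4\sum_{l\le j}2^{l-j}e_l^{1/2}.
$$

Young's convolution inequality gives $\sum_j\Lambda_j^2\le64N$. Let $\zeta_j^*=\max_{t\in I_j}\zeta_t$, taken to be zero if $I_j$ is empty. The exponential maximal inequality gives $P\{\zeta_j^*>u\}\le e^{-u^2/8}$ for $u>0$.

For $u\ge1$, separate the cases $\zeta_t\le u$ and $\zeta_t>u$. The maximum in (8) over class $k$ is at most

$$
\frac{4u^2}{\gamma}+2\Big(\sum_j\Lambda_j^2\,(\zeta_j^*)^2\,1\{\zeta_j^*>u\}\Big)^{1/2}.
$$

The expectation of this is at most $4u^2/\gamma+CN^{1/2}e^{-u^2/32}$. Taking $u^2=16\log(2+N\gamma^2)$ and summing over $k$ proves the lemma.

In (a) we may assume $z\le1/2$. Put $a=zm^{-1/2}$. By (5) and the growth assumption, there is a $\delta>0$ such that, for large $r$, each side has more than $\delta r$ observations and

$$
m^{1/2}\psi_i^\pm\ge(i/m)^\alpha\qquad\text{for } m\le i\le\delta r.
$$

Let $N_k=\lceil2^{k/\alpha}m\rceil$ for $0\le k<K$, where $K-1$ is the last $k$ for which this number is at most $\delta r$. For $i>N_k$ and $|b|\le a$, monotonicity gives

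$$
\psi_i^\pm-|b|\ge\gamma_k:=2^{k-1}m^{-1/2}.
$$

The probability $P\{|\hat\theta|\le a\}$ is the change in $P\{\hat\theta\le0\}$ when a common shift of the means moves from $a$ to $-a$. Make this change in three stages.

First shift the observations with $|i|\le N_0$. Their joint law changes in total variation by at most $a(2N_0+1)^{1/2}\le Cz$.

Next shift those with $i>N_0$, conditioning on all the others. By (2), the event $\{\hat\theta\le0\}$ is then either certain or, up to a null set, the complement of an event of the form in Lemma 3 with $y\ge0$. Apply the lemma at each intermediate shift, with $n_k=N_k-N_0$ for $k<K$. The terms with $k\le K-2$ total at most

$$
\frac{Cm^{1/2}}{\min(\alpha,1)}\sum_k(k+1)2^{-k}.
$$

Since $(r/m)^\alpha$ has order $m^{1/2}$, the number $\gamma_{K-1}$ stays between two positive bounds as $r\to\infty$. The last term is therefore $O(\log r)=o(m^{1/2})$. So this stage changes the probability by at most $Cz/\min(\alpha,1)+o(1)$.

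Finally shift those with $i<-N_0$. The conditional event is now either empty or of the form in Lemma 3, and the same bound applies. This proves (a).

For (b), consider first equal weights. In (1), fix the right endpoint at $x_{\lceil m\rceil}$. By (7), each resulting average has mean at most $(1+o(1))m^{-1/2}$. By Doob's inequality for reversed martingales, the largest of their centered values has expected modulus at most $2m^{-1/2}$. The lower tail is treated in the same way, so $\limsup m^{1/2}E|\hat\theta|\le6$. It remains to treat $\alpha\le\eta/2$, where $\eta\le1$ is an absolute constant to be chosen.

Put $\ell=\eta/\alpha\ge2$, $L=\lceil\ell m\rceil$ and $J=\lceil e^{1/\alpha}\rceil$. For an integer $N\in[L,JL]$ specified below, take

$$
w_i=e^{|i|/L}\quad\text{for }|i|\le N,\qquad w_i=r^{-3}\quad\text{otherwise}.
$$

Discarding the observations of weight $r^{-3}$ changes (1) by at most $2r^{-2}\max|Y_i|$, which is negligible. Since $N=O(m)$, (7) allows us to replace $\psi_i^\pm$ by $(\alpha+1)m^{-1/2}(i/m)^\alpha$ at a further cost of $o(m^{-1/2})$. We make both changes.

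Let $\bar Y_t$ be the weighted average of $Y_1,\dots,Y_t$. For $t\ge L$ its total weight lies between $Le^{t/L-1}$ and $2Le^{t/L}$. At least half of this weight is on indices above $m$, so

$$
\tfrac12\le m^{1/2}E\bar Y_t\le2(JL/m)^\alpha\le8e\qquad(L\le t\le JL). \tag{9}
$$

Let $\xi_N=\min_{L\le t\le N}\bar Y_t$. The difference of any two of $\bar Y_L,\bar Y_{2L},\dots,\bar Y_{JL}$ has variance at least $c/L$. Sudakov's inequality states that $J$ centered jointly normal variables, at mutual $L^2$ distances at least $d$, have expected maximum at least $cd(\log J)^{1/2}$. Hence $m^{1/2}E\xi_{JL}\le8e-c\eta^{-1/2}$, and we choose $\eta$ to make this negative.

Let $N$ be the first integer with $E\xi_N\le0$, and write $\xi=\xi_N$. Then $N>L$ by (9), and

$$
|E\xi|\le E|\bar Y_N-\bar Y_{N-1}|\le C/L=o(m^{-1/2}).
$$

We bound the variance of $\xi$ by the hypercontractive method of Talagrand (1994); see also Chatterjee (2014). Let $\tau$ be the index at which $\xi$ is attained. Divide the indices into blocks $((j-1)L,jL]$, and let $\beta$ be the number of the block containing $\tau$.

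If $\beta=j$, then either $\xi>m^{-1/2}/4$, or $\bar Y_t\le m^{-1/2}/4$ for some $t\in[L,N]$ in block $j$. The first event has probability at most $e^{-c\ell}$ by Gaussian concentration, since $E\xi\le0$ and $\xi$ has Lipschitz constant at most $CL^{-1/2}$. The second has probability at most $e^{-c\ell}$ by (9) and the exponential maximal inequality. So $P\{\beta=j\}\le2e^{-c\ell}$ for every $j$.

Let $\Delta_j$ be the Euclidean norm of the gradient of $\xi$ with respect to block $j$. Then $\Delta_j\le CL^{-1/2}H_j$, where $H_j=e^{j-\beta}1\{j\le\beta\}$. These variables satisfy

$$
0\le H_j\le1,\qquad \sum_jH_j\le2,\qquad EH_j\le4e^{-c\ell}.
$$

For the Ornstein–Uhlenbeck semigroup $P_u$, we have the identity $\operatorname{Var}\xi=2\int_0^\infty e^{-2u}E|P_u\nabla\xi|^2du$ and Nelson's inequality $\|P_uf\|_2\le\|f\|_{1+e^{-2u}}$. Substituting $v=e^{-2u}$, we obtain

$$
\operatorname{Var}\xi\le\int_0^1\sum_j\|\Delta_j\|_{1+v}^2\,dv
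\le\frac CL\int_0^1\sum_j(EH_j)^{2/(1+v)}dv
\le\frac CL\int_0^1e^{-c\ell(1-v)/2}dv\le\frac{C}{m\ell^2}.
$$

Thus $m^{1/2}E|\xi|\le C/\ell+o(1)$.

Let $\xi'$ be the corresponding minimum formed from $-Y_{-1},-Y_{-2},\dots$, and put $\Gamma=\max_{0\le s<L}\sum_{i\le s}w_{-i}Y_{-i}$. Fix the right endpoint in (1) at $x_\tau$, and treat left endpoints $x_{-s}$ with $s\ge L$ and $s<L$ separately. This gives

$$
\hat\theta\le|\xi|+|\xi'|+(\Gamma+|Y_0|)/L,
$$

with $Y_0$ omitted if it does not exist.

The summands in $\Gamma$ have nonpositive means and variances at most $e^2$. The maximum of the first $\lceil m\rceil$ partial sums therefore has expectation at most $Cm^{1/2}$. The later summands have means at most $-m^{-1/2}$, so the probability that they ever add more than $u$ is at most $\exp(-cum^{-1/2})$. Hence $E\Gamma\le Cm^{1/2}$. The same bounds apply to $-\hat\theta$, and so $\limsup m^{1/2}E|\hat\theta|\le C/\ell\le C\alpha$. ∎

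## 4. Comments.

The comparison in Theorem 1 cannot be reversed without symmetry: flattening one side can increase the error. Take standard normal errors and $n$ observations on each side, with $\psi_i^+=hn^{-1/2}$ and $\psi_i^-=h'n^{-1/2}$. By (2) and Donsker's theorem,

$$
P\{n^{1/2}\hat\theta\le z\}\to P\{M(-z-h')\le M'(z-h)\},
$$

where $M(\mu)=\max_{0\le t\le1}\{W(t)+\mu t\}$ and $M'$ is an independent copy.

Let $z=\pm1$ and $h\to\infty$. Outside an event of probability $o(h^{-4})$, a maximum with $\mu\le1-h$ equals the supremum over $[0,\infty)$, which is exponential with rate $2|\mu|$. For $h'=h$, the limit of $P\{n^{1/2}|\hat\theta|\le1\}$ is therefore $h^{-1}+o(h^{-4})$.

For $h'=0$, the classical density of $M(-z)$ is $e^{-2zy}k_z(y)$, where

$$
k_z(y)=2\varphi(y-z)+2z\{1-\Phi(y-z)\}
$$

and $\varphi$, $\Phi$ are the standard normal density and distribution function. Since $k_1(0)-k_{-1}(0)=2$ and $k_z'(y)=-2y\varphi(y-z)$, the limit is

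$$
\int_0^\infty e^{-2hy}\{k_1(y)-k_{-1}(y)\}\,dy+o(h^{-4})=h^{-1}-\tfrac12\varphi(1)h^{-4}+o(h^{-4}).
$$

This is smaller when $h$ is large. The example does not have power growth, and we do not know whether symmetry can be omitted from Theorem 2(b).

Normality cannot be omitted from Theorem 1. Take three observations with $x_0$ in the middle, and errors equal to $\pm1$ with probability $p$ each and zero otherwise. The probability that the absolute error exceeds $1/4$ is $4p+O(p^2)$ for a constant function, but only $2p$ when $\psi_1^\pm=3$.

Finally, Theorem 2(a) does not extend to arbitrary weights. As $\alpha\to0$, the suprema $M_\pm^*$ for the drift $t^{\alpha+1}$ converge, for $|z|<1$, to exponential variables with rates $2(1\mp z)$. So $Z_\alpha$ tends to the uniform law on $[-1,1]$, whereas the weights of Theorem 3(b) give a normed error of order $\alpha$. These weights depend on $r$ and $x_0$, and so lie outside the scope of Wright's theorem.
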